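\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Out}{\mathcal{H}}
\newcommand{\limiting}[1]{\overset{\scriptscriptstyle\infty}{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{MLPs in the Rich Regime:\\ Global Convergence of Gradient Descent near Symmetric Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent on Multilayer Perceptrons (MLPs) of any depth in the Maximal Update Parameterization, with Gaussian initialization and all layers trained. We prove that the square loss converges to zero geometrically, with a step size and a rate independent of the width $m$, on datasets whose symmetries determine the labels up to scale. Examples include parities, modular addition and high-dimensional limits of two-class Gaussian mixtures. The labels may be arbitrarily large, no noise is added, and nothing is assumed about the trajectory. For analytic activations such as GELU, SiLU and $\tanh$, the result holds at finite width with probability $1-e^{-\Omega(m)}$, on an open neighborhood of every such dataset. The Neural Tangent Kernel (NTK) then stays uniformly positive definite and concentrates around its infinitely wide limit uniformly over the whole of training. For the activations $\phi(s)=as+b\vert s\vert$, the result holds in the infinitely wide limit, and at finite width for linearly independent inputs with scalar labels. The proof rests on a descent inequality that needs no smoothness of the loss and on change of measure estimates for noiseless gradient descent.
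\end{abstract}

\section{Introduction}\label{introduction}

The NTK of \citet{Jacot2018} explains why wide networks in the kernel regime fit their training data. The NTK matrix $K(\theta)$ is positive definite at initialization, it hardly moves during training, and so the loss decreases geometrically \citep{Du2019}. The price is that the hidden features hardly move either \citep{Chizat2019}.

In the rich regime, represented by the Maximal Update Parameterization ($\mu$P) of \citet{Yang2021}, the features and the NTK move by an amount that does not vanish with the width. \citet{Terjek2025} introduced a family of MLPs covering both regimes and proved that its NTK concentrates at initialization. As the main open direction, they singled out the behavior of the NTK during training in the rich regime, with global convergence as the goal.

Three difficulties stand in the way. First, the parameter leaves every neighborhood on which the initial NTK is informative. Second, the gradient has no Lipschitz constant independent of the width, and for the ReLU it is discontinuous. It is therefore unclear whether a fixed step size decreases the loss at all. Third, infinitely wide limits describe a fixed number of steps, while convergence concerns all steps of a network of fixed width.

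We overcome the first difficulty for a class of datasets. Call a dataset \emph{rigid} if the only arrays of outputs that respect all of its symmetries are the multiples of the array of labels (plus constants, if the MLP has an output bias). A randomly initialized network respects none of these symmetries, but its distribution respects all of them. Once the outputs are shown to concentrate during training, they must be nearly proportional to the labels. Rescaling the last layer is then a direction of descent, however far the features have moved.

The tools for the other two difficulties do not use symmetry. We replace smoothness by a square function estimate, which shows that on some time scale the network agrees with its linearization along the trajectory. To pass to infinite time, we show that gradient descent cannot concentrate much probability on the parameters with a degenerate NTK. Our main result, Theorem~\ref{thm:main}, contains the following.

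\begin{theorem}[Global convergence in the rich regime (simplified)]~\\
Consider the MLP of \S~\ref{mlp}, of any depth, with activation GELU, SiLU, softplus or $\tanh$. Let $\D$ be a rigid dataset with no parallel inputs and no zero labels. There are $\eta_0,c,C>0$ such that for every step size $\eta\leq\eta_0$, every dataset close enough to $\D$ and every $\epsilon>0$, the gradient descent iterates satisfy
\[
\Ell(\theta_t)\leq Ce^{-c\eta t},\qquad
\lambda_{\min}(K(\theta_t))\geq c,\qquad
\Vert K(\theta_t)-\limiting{K}_t\Vert\leq\epsilon
\qquad\text{for all }t\in\N
\]
with probability $1-e^{-\Omega(m)}$, where $\limiting{K}_t$ is deterministic. The first bound also holds for $\phi(s)=as+b\vert s\vert$ with $b\neq0$, if the labels are scalar, the inputs are linearly independent and there is no output bias.
\end{theorem}

There is no restriction on the size of the labels, which governs how far the network is from the kernel regime. The NTK can grow by an arbitrarily large factor during training (Remark~\ref{rem:moves}). Rigid datasets may also have far more points than dimensions, as parities and modular addition do (Remark~\ref{rem:examples}).

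We discuss earlier work in \S~\ref{related}, list our contributions in \S~\ref{contributions} and collect notation and cited results in \S~\ref{preliminaries}. We define the MLP in \S~\ref{mlp} and prove the descent inequality in \S~\ref{descent}. The concentration of the NTK during training is treated in \S~\ref{concentration} and its smallest eigenvalue in \S~\ref{eigenvalue}. The main theorem follows in \S~\ref{global}, and \S~\ref{limitations} describes what remains open.

\subsection{Related work}\label{related}

For shallow mean field networks, \citet{Chizat2018} proved that if the gradient flow converges, then its limit is a global minimizer; see \citet{Petit2026} for further shallow models. \citet{Nguyen2023} obtained multilayer results under a convergence assumption, in a scaling different from $\mu$P. The closest result for deep nonlinear MLPs in $\mu$P is that of \citet{Chen2025}. They showed that for smooth activations at infinite width, the features are linearly independent after any finite number of steps. Hence the residual vanishes if the weights stop changing. This gives neither convergence nor a bound that is uniform in time.

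Unconditional results with feature learning are known for deep linear networks \citep{Chizat2024} and for networks in which one hidden layer is trained \citep{Chen2022}. They are also known for shallow ReLU networks on orthogonal or nearly orthogonal inputs \citep{Boursier2022,Dana2025,Town2026}, with more general labels than ours. We know of no earlier result of this kind for nonlinear MLPs of arbitrary depth in $\mu$P with all layers trained and labels of unrestricted size. Width alone does not guarantee success: \citet{Boursier2025} gave a dataset on which shallow ReLU networks with a particular small initialization fail at every width.

Several ideas below have precedents. \citet{Hajjar2023} used the symmetries of the data to reduce the dynamics of infinitely wide shallow networks. \citet{Lyu2020} bounded gradients from below by rescaling the weights. \citet{Davis2020} and \citet{Bolte2021} analyzed nonsmooth gradient methods in fixed dimension through a chain rule along curves. Proposition~\ref{prop:square} is a dimension-free substitute for that rule, in the spirit of the multiscale affine approximation of \citet{Dorronsoro1985}. \citet{Tsipory2026} controlled the NTK by comparing the law of the trained parameter with the initial Gaussian. Their comparison relies on Langevin noise, while ours applies to deterministic iterations.

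\subsection{Contributions}\label{contributions}
We prove
\begin{itemize}
\item global geometric convergence of gradient descent for deep MLPs in $\mu$P on rigid datasets,
\item concentration and positivity of the NTK over the whole of training near such datasets, for analytic activations, and
\item a descent inequality for arbitrary datasets with a step size independent of the width, valid also for the ReLU.
\end{itemize}

\section{Preliminaries}\label{preliminaries}

We write $[i:j]=\{i,\dots,j\}$. The symbol $\Vert\cdot\Vert$ denotes the Euclidean norm of vectors and parameters and the operator norm of matrices. The Frobenius and nuclear norms are $\Vert\cdot\Vert_F$ and $\Vert\cdot\Vert_*$. We denote adjoints by $A^*$, outer products by $\otimes$ and coordinatewise products by $\odot$. Scalar functions act on vectors coordinatewise, and $\clip_M$ is the projection onto $[-M,M]$.

A sequence of events indexed by the width $m$ holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-c'm}$ for some $c'>0$ and all large $m$. Here $c'$ may depend on everything except $m$. Random elements $X_m$ of a fixed Euclidean space \emph{have the limit} $\limiting{X}$ if $\limiting{X}$ is deterministic and, for every $\epsilon>0$, we have $\Vert X_m-\limiting{X}\Vert\leq\epsilon$ w.o.p.

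We use Gaussian concentration, Bernstein's inequality and the usual bounds on nets and on norms of Gaussian matrices \citep{Vershynin2018}. We also use Hardy's inequality $\int_0^\infty(s^{-1}\int_0^sf)^2ds\leq4\int_0^\infty f^2$ and the sublevel set estimate \citep[see][]{Carbery1999}: if $j\geq1$ and $\vert f^{(j)}\vert\geq1$ on an interval, then the subset on which $\vert f\vert\leq\epsilon$ has length at most $C_j\epsilon^{1/j}$.

A \emph{program} is a finite list of vectors in $\R^m$ built by a rule that does not depend on $m$. It starts from finitely many standard Gaussian vectors and $m\times m$ matrices with $\mathcal{N}(0,1/m)$ entries, all independent. Each new vector is either an earlier vector multiplied by one of these matrices or its adjoint, or a Lipschitz function of earlier vectors applied coordinatewise. The Master Theorem of \citet[Theorem~7.4]{Yang2021} implies the following. For vectors $\xi^1,\dots,\xi^p$ of a program, there is a square integrable random vector $Z\in\R^p$ such that
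\begin{equation}\label{eq:master}
\frac1m\sum_{j=1}^m\psi(\xi^1_j,\dots,\xi^p_j)\to\E\psi(Z)\quad\text{in probability}
\end{equation}
whenever $\psi$ is a product of two Lipschitz functions.

\section{Training in the Rich Regime}\label{training}

We first define the model. We then prove three groups of estimates that do not use symmetry, and finally combine them on rigid datasets.

\subsection{Multilayer Perceptron}\label{mlp}

\begin{definition}[Activation functions]~\\
Throughout, $\phi$ is of one of two types. An \emph{$(a,b)$-ReLU} is $\phi(s)=as+b\vert s\vert$ with $b\neq0$, for which we set $\phi'=a+b\sgn$. An \emph{analytic activation} is a real analytic function that is not affine and whose second derivative is bounded and integrable.
\end{definition}

GELU, SiLU, softplus and $\tanh$ are analytic activations. For both types, $\phi'$ is bounded and of bounded variation.

Fix a depth $l\geq2$, an output dimension $m_l$, positive integers $\gamma_1,\dots,\gamma_{l-1}$ and $\sigma>0$. The hidden widths are $m_k=\gamma_km$. The parameter $\theta=(A_1,\dots,A_l)\in\Theta$ consists of matrices $A_k\in\R^{m_k\times m_{k-1}}$. Under the initial distribution $\Prob$, all entries are independent $\mathcal{N}(0,\sigma^2/m)$. A dataset consists of $n\geq2$ inputs $x_i\in\R^{m_0}$, no two of them parallel, and labels $Y=(y_i)\in\Out=(\R^{m_l})^n$. We equip $\Out$ with the norm $\Vert Y\Vert^2=\frac1n\sum_i\Vert y_i\Vert^2$. With $\phi_k(s)=m_k^{-1/2}\phi(m^{1/2}s)$, the forward pass is
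\[
h_{0,i}=x_i,\qquad z_{k,i}=A_kh_{k-1,i},\qquad h_{k,i}=\phi_k(z_{k,i})\quad(k\in[1:l-1]),\qquad F_i=A_lh_{l-1,i}.
\]
This is the MLP of \citet{Terjek2025} with their scaling coefficient $q=1$. Equal widths give $\mu$P, and $\gamma_k=k^2$ gives the widths they recommend. As $\sigma$ is arbitrary, the edge of chaos is included.

Unless $\phi$ is an $(a,b)$-ReLU with $\vert a\vert=\vert b\vert$, we also allow an \emph{output bias}. In that case $\theta$ has a further component $v\in\R^{m_l}$, initialized like the others, and $F_i=A_lh_{l-1,i}+v$. We then take the labels to be centered, which amounts to adding their mean to the initial bias. Let $U\subset\Out$ be the space of constant arrays if there is a bias, and $U=\{0\}$ otherwise. In both cases $Y\perp U$.

The backward pass started from $u\in\Out$ is
\begin{equation}\label{eq:backward}
\delta_{l,i}=u_i,\qquad p_{k,i}=A_{k+1}^*\delta_{k+1,i},\qquad\delta_{k,i}=\phi_k'(z_{k,i})\odot p_{k,i}.
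\end{equation}
It defines the Jacobian $J(\theta):\Theta\to\Out$ of $F$ through its adjoint. The $A_k$-component of $J(\theta)^*u$ is $\frac1n\sum_i\delta_{k,i}\otimes h_{k-1,i}$, and the $v$-component is $\frac1n\sum_iu_i$. The NTK matrix is $K(\theta)=J(\theta)J(\theta)^*$. Gradient descent on $\Ell(\theta)=\frac12\Vert Y-F(\theta)\Vert^2$ is
\[
\theta_{t+1}=\theta_t+\eta J_t^*r_t,\qquad J_t=J(\theta_t),\qquad r_t=Y-F(\theta_t).
\]

By rotational invariance, the laws of all quantities we consider depend on the inputs only through their Gram matrix. We therefore take $m_0=n$ and let the $x_i$ be the columns of the square root of that matrix. Datasets are close if their Gram matrices and labels are close. We fix a dataset $\D$ and allow the MLP of width $m$ to be trained on a dataset $\D_m$, where $\D_m\to\D$.

Let $B_R$ be the convex set of parameters with $\Vert A_k\Vert\leq R$ for all $k$ and $\Vert v\Vert\leq R$. Constants $C,c>0$ may depend on the architecture, on $\D$ and on $R$, but not on $m$, $\eta$ or $t$. They are uniform over a small closed neighborhood of $\D$. The phrase ``for small $\eta$'' refers to a threshold of the same kind. By induction over the layers, $z_{k,i}$, $h_{k,i}$ and $F$ are bounded by $C$ and $C$-Lipschitz on $B_R$, and $\Vert J\Vert\leq C$ there.

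Finally, let $\varsigma_k(\theta)$ be the minimum of $\Vert\sum_iu_ih_{k,i}\Vert$ over unit vectors $u\in\R^n$. It is $C$-Lipschitz on $B_R$, and the last layer alone gives $\lambda_{\min}(K)\geq\varsigma_{l-1}^2/n$. The next result is standard \citep[compare][]{Carvalho2024}.

\begin{proposition}[Initialization]\label{prop:init}~\\
If no two of $x_1,\dots,x_n$ are parallel and $u\in\R^n\setminus\{0\}$, then $\psi_{u,x}(w)=\sum_iu_i\phi(\langle w,x_i\rangle)$ does not vanish identically. Moreover, $F(\theta_0)$ has the limit $0$, and there are $R_0,\varsigma_\circ>0$ such that $\theta_0\in B_{R_0}$ and $\varsigma_{l-1}(\theta_0)\geq2\varsigma_\circ$ w.o.p.
\end{proposition}
\begin{proof}
Suppose that $\psi_{u,x}=0$ and $u_i\neq0$. For $j\neq i$, choose $d_j\perp x_j$ with $\langle d_j,x_i\rangle=1$. Taking successive differences with increments $sd_j$ removes all terms but the $i$th. So the $(n-1)$th difference of $\phi$ vanishes for every step $s$, and $\phi$ is a polynomial. This is impossible, as $\phi$ is Lipschitz and not affine.

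By Bernstein's inequality applied layer by layer, the Gram matrix of $(h_{k,i})_i$ has a limit. Its quadratic form is $u\mapsto\E\psi_{u,\tilde x}(w)^2$, where $w\sim\mathcal{N}(0,\sigma^2I)$ and the $\tilde x_i$ have the limiting Gram matrix of the previous layer. By induction, all these limits are positive definite. The bound $R_0$ is the usual one for Gaussian matrices. Given the hidden layers, $F(\theta_0)$ is a centered Gaussian whose variance is $O(1/m)$ w.o.p.
\end{proof}

\subsection{Descent without Smoothness}\label{descent}

Let $\nu=\lfloor\frac12\log_2(1/\eta)\rfloor$, $S=2^\nu$ and $\tau=S\eta\leq\sqrt\eta$. A \emph{block} is a run of $S$ consecutive steps. The \emph{dyadic intervals} are the intervals $I=[j2^e,(j+1)2^e]\subset[0,S]$ with $j\in\N$ and $e\in[1:\nu]$. We write $\Delta_I$ for the increment of a sequence between the endpoints of $I$. Maxima over $s\in I$ range over integers.

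\begin{proposition}[Square function estimate]\label{prop:square}~\\
Let $V$ be the total variation of $\phi'$. Every real sequence $z_0,\dots,z_S$ satisfies
\[
\sum_{I\text{ dyadic}}\frac1{\vert I\vert}\max_{s\in I}\left\vert\Delta_I\phi(z)-\phi'(z_s)\Delta_Iz\right\vert^2\leq32V^2\sum_{s<S}\vert z_{s+1}-z_s\vert^2.
\]
The same bound holds with $\phi_k$ in place of $\phi$.
\end{proposition}
\begin{proof}
First let $\phi=\vert\cdot\vert$, so that $V=2$, and interpolate $z$ linearly. The term of $I$ vanishes unless $z$ has a zero in $I$. In that case, it is at most
\[
4\vert I\vert^{-1}\vert\Delta_Iz\vert^2\leq8\vert I\vert^{-1}\left(z(\min I)^2+z(\max I)^2\right).
\]
Let $O$ be a connected component of $\{z\neq0\}$ with right endpoint $\beta$. Suppose that $I$ contains a zero and $\min I\in O$. Then $z(\beta)=0$ and $\min I<\beta\leq\max I$, so there is at most one such $I$ of each length. It satisfies $\vert z(\min I)\vert\leq Z(\vert I\vert)$, where $Z(s)=\int_{O\cap[\beta-s,\beta]}\vert z'\vert$. As $Z$ is nondecreasing, Hardy's inequality gives
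\[
\sum_e2^{-e}Z(2^e)^2\leq2\int_0^\infty s^{-2}Z(s)^2ds\leq8\int_O\vert z'\vert^2.
\]
Summing over $O$ and treating $\max I$ in the same way proves the claim with the constant $128$.

In general, $\phi'(s)=\text{const}+\int\sgn(s-u)\,d\mu(u)$ for a signed measure $\mu$ of total variation $V/2$. The expression inside the absolute value is linear in $\phi$ and vanishes for affine functions, so Minkowski's inequality gives the claim. The derivative $\phi_k'$ has the same form and total variation at most $V$.
\end{proof}

The left side sums over $\nu$ scales while the right side does not grow with $\nu$, so some scale contributes little. Both sides are sums of squares, so the estimate passes to vectors without any dependence on their dimension.

\begin{proposition}[Descent inequality]\label{prop:descent}~\\
Given $R$, the following holds for small $\eta$. If $\theta_t\in B_R$, then
\begin{equation}\label{eq:within}
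\Vert\theta_{t+s}-\theta_t\Vert+\Vert r_{t+s}-r_t\Vert\leq C\tau\Vert r_t\Vert\quad\text{for }s\in[0:S],
\end{equation}
and
\begin{equation}\label{eq:descent}
\Ell(\theta_{t+S})\leq\Ell(\theta_t)-\frac{\Vert\theta_{t+S}-\theta_t\Vert^2}{\tau}+\frac{C\tau}{\sqrt\nu}\Vert r_t\Vert^2.
\end{equation}
\end{proposition}
\begin{proof}
Take $t=0$. A step from $B_{R+1}$ changes the parameter and the residual by at most $C\eta\Vert r_s\Vert$. For small $\eta$, it follows by induction that the block stays in $B_{R+1}$ and that each step has length at most $\varrho=C\eta\Vert r_0\Vert$. This gives \eqref{eq:within}.

For a dyadic interval $I$, define
\[
a_I^2=\sum_{k,i}\max_{s\in I}\Vert\Delta_Ih_{k,i}-\phi_k'(z_{k,i}(\theta_s))\odot\Delta_Iz_{k,i}\Vert^2,
\qquad
e_I=\max_{s\in I}\Vert\Delta_IF-J_s\Delta_I\theta\Vert.
\]
For $s\in I$, bilinearity gives
\[
\Delta_I(A_kh_{k-1,i})=(\Delta_IA_k)h_{k-1,i}(\theta_s)+A_k(\theta_s)\Delta_Ih_{k-1,i}+O(\vert I\vert^2\varrho^2).
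\]
Hence the increments satisfy the layerwise linear recursion that computes $J_s\Delta_I\theta$, up to errors $O(\vert I\vert^2\varrho^2)$ at the products and at most $a_I$ at the activations. The coefficients of this recursion are bounded in operator norm, so $e_I\leq C(a_I+\vert I\vert^2\varrho^2)$.

Summing Proposition~\ref{prop:square} over all coordinates of all $z_{k,i}$ gives $\sum_Ia_I^2/\vert I\vert\leq CS\varrho^2$. So there is a length $w$ with $\sum_{\vert I\vert=w}a_I^2\leq CwS\varrho^2/\nu$. There are $S/w$ intervals of this length, and the Cauchy--Schwarz inequality yields
\[
\sum_{\vert I\vert=w}e_I\leq C\left(S\varrho\nu^{-\frac12}+S^2\varrho^2\right)\leq C\tau\nu^{-\frac12}\Vert r_0\Vert.
\]
For each of these intervals, the update rule and \eqref{eq:within} give
\[
\frac{\Vert\Delta_I\theta\Vert^2}{w\eta}
=\frac1w\sum_{s=\min I}^{\max I-1}\langle r_s,J_s\Delta_I\theta\rangle
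\leq\langle r_0,\Delta_IF\rangle+\Vert r_0\Vert e_I+C\tau\Vert r_0\Vert w\varrho.
\]
Summing over $I$ and using Cauchy--Schwarz on the left, we get
\[
\tau^{-1}\Vert\theta_S-\theta_0\Vert^2\leq\langle r_0,r_0-r_S\rangle+C\tau\nu^{-\frac12}\Vert r_0\Vert^2.
\]
Since $\Ell(\theta_S)-\Ell(\theta_0)=-\langle r_0,r_0-r_S\rangle+\frac12\Vert r_0-r_S\Vert^2$, this and \eqref{eq:within} prove \eqref{eq:descent}.
\end{proof}

The inequality involves the net displacement of a block, which can be small even if every gradient is large. To bound it from below, we need one direction that works throughout the block.

\begin{definition}[Solvable blocks]~\\
The block starting at time $t$ is \emph{$\kappa$-solvable} if there is $\vartheta\in\Theta$ with $\Vert\vartheta\Vert\leq\Vert r_t\Vert/\kappa$ and $\Vert J_{t+s}\vartheta-r_t\Vert\leq\frac13\Vert r_t\Vert$ for all $s\in[0:S]$.
\end{definition}

\begin{proposition}[Progress in a solvable block]\label{prop:progress}~\\
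Given $R$ and $\kappa_0>0$, the following holds for small $\eta$, all $\kappa\geq\kappa_0$ and $\theta_t\in B_R$.
\begin{enumerate}
\item[(i)] If the block starting at $t$ is $\kappa$-solvable, then $d=\Vert\theta_{t+S}-\theta_t\Vert$ satisfies
\[
\Vert r_{t+S}\Vert\leq\Vert r_t\Vert-\tfrac14\kappa d\leq\left(1-\tfrac18\kappa^2\tau\right)\Vert r_t\Vert.
\]
\item[(ii)] The block is $\kappa$-solvable if some $\vartheta$ supported on $(A_l,v)$ satisfies $\Vert\vartheta\Vert\leq\Vert r_t\Vert/\kappa$ and $\Vert J_t\vartheta-r_t\Vert\leq\frac16\Vert r_t\Vert$. This is the case if $\varsigma_{l-1}(\theta_t)\geq\kappa\sqrt n$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume $r_t\neq0$. For (i), \eqref{eq:within} gives
\[
\langle\theta_{t+S}-\theta_t,\vartheta\rangle=\eta\sum_{s<S}\langle r_{t+s},J_{t+s}\vartheta\rangle\geq\tfrac12\tau\Vert r_t\Vert^2,
\]
so $d\geq\frac12\kappa\tau\Vert r_t\Vert$. For small $\eta$, the last term of \eqref{eq:descent} is then at most $d^2/(2\tau)$. Thus $\Vert r_{t+S}\Vert^2\leq\Vert r_t\Vert^2-d^2/\tau\leq\Vert r_t\Vert^2-\frac12\kappa d\Vert r_t\Vert$, which implies (i).

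For (ii), note that $J(\theta)\vartheta$ depends on $\theta$ only through the $h_{l-1,i}$. By \eqref{eq:within}, it changes by at most $C\tau\Vert\vartheta\Vert\leq\frac16\Vert r_t\Vert$ within the block. For the last claim, the equations $Wh_{l-1,i}=r_{t,i}$ have a solution with $\Vert W\Vert_F\leq\sqrt n\Vert r_t\Vert/\varsigma_{l-1}(\theta_t)$.
\end{proof}

\subsection{Concentration of the NTK during Training}\label{concentration}

The Master Theorem does not apply directly to $(a,b)$-ReLUs, because $\phi'$ jumps. We need to know that few preactivations lie near the jump after training has begun. We deduce this from the corresponding fact at initialization.

\begin{proposition}[Change of measure]\label{prop:measure}~\\
Let $g:B_R\to\Theta$ be $\frac12$-Lipschitz. Suppose that $\Vert\partial g\Vert_*\leq\beta m$ almost everywhere and that $\vert\langle\theta,g(\theta)\rangle\vert+\Vert g(\theta)\Vert^2\leq\beta$ on $B_R$. Then every Borel set $E\subset\Theta$ satisfies
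\[
\Prob(\theta\in B_R,\ \theta+g(\theta)\in E)\leq e^{C\beta m}\,\Prob(E).
\]
\end{proposition}
\begin{proof}
The map $\theta\mapsto\theta+g(\theta)$ is injective and Lipschitz. If $s_j\leq\frac12$ are the singular values of $\partial g$, then its Jacobian determinant is at least $\prod_j(1-s_j)\geq e^{-2\beta m}$. The density of $\Prob$ is proportional to $e^{-m\Vert\theta\Vert^2/(2\sigma^2)}$, so its value at $\theta$ is at most $e^{\beta m/\sigma^2}$ times its value at $\theta+g(\theta)$. The change of variables formula gives the claim.
\end{proof}

\begin{proposition}[Law of the iterates for $(a,b)$-ReLUs]\label{prop:law}~\\
Given $R$ and an $(a,b)$-ReLU, for small $\eta$, all $t$ and all Borel sets $E$ we have
\[
\Prob(\theta_0,\dots,\theta_{t-1}\in B_R,\ \theta_t\in E)\leq e^{Ctm}\,\Prob(E).
\]
\end{proposition}
\begin{proof}
It suffices to treat $t=1$ and iterate. There are at most $e^{Cm}$ possible sign patterns of the coordinates of all $z_{k,i}$. Fix one, and replace each activation by multiplication with the corresponding slope. The update $\eta J^*r$ becomes a polynomial map $g$, which agrees with the true update wherever this pattern occurs.

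On $B_R$, the resulting vectors $h_{k,i}$ and $\delta_{k,i}$ are bounded by $C$ and $C$-Lipschitz, so $g$ is $C\eta$-Lipschitz. The map $g$ depends on $\theta$ only through these vectors, so $\partial g$ has rank at most $Cm$. Also, $\vert\langle A_k,\delta\otimes h\rangle\vert\leq R\Vert\delta\Vert\Vert h\Vert$. Hence Proposition~\ref{prop:measure} applies with $\beta=C$, and we sum over the patterns.
\end{proof}

\begin{definition}[Regular vectors]~\\
A sequence of random vectors $\xi\in\R^{m_k}$ is \emph{regular} if for every $\epsilon>0$ there is a concatenation $\hat\xi$ of $\gamma_k$ program vectors with $\Vert\xi-m^{-1/2}\hat\xi\Vert\leq\epsilon$ w.o.p. The programs start from the suitably rescaled blocks of $\theta_0$. The columns of $A_1$ and the rows of $A_l$ supply the vectors, and the other layers supply the matrices.
\end{definition}

Regular vectors have the following properties.
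\begin{enumerate}
\item[(R1)] Their inner products have limits.
\item[(R2)] For every $\epsilon>0$, there is $M$ with $\Vert\xi-\clip_{M/\sqrt m}(\xi)\Vert\leq\epsilon$ w.o.p.
\item[(R3)] Regularity is preserved by linear combinations whose coefficients have limits, by the initial matrices $A_2,\dots,A_{l-1}$ and their adjoints, and by $(\xi,\xi')\mapsto m^{-1/2}\psi(m^{1/2}\xi,m^{1/2}\xi')$ for Lipschitz $\psi$.
\end{enumerate}
Indeed, $m^{-1/2}\hat\xi$ is a bounded Lipschitz function of $\theta_0\in B_{R_0}$, uniformly in $m$. So are the inner products in (R1) and the norms in (R2) for such vectors. After a Lipschitz extension to $\Theta$, Gaussian concentration shows that they lie within $\epsilon$ of their medians w.o.p. The medians converge by \eqref{eq:master}, and the limit in (R2) tends to $0$ as $M\to\infty$ because $Z$ is square integrable. Approximation extends (R1) and (R2) to regular vectors. Property (R3) follows by concatenating and extending programs.

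\begin{proposition}[Concentration of $F(\theta_t)$ and $K(\theta_t)$]\label{prop:concentration}~\\
Given $R$, let $\eta$ be small and $T\in\N$. Suppose that $\theta_0,\dots,\theta_T\in B_R$ w.o.p. If $\phi$ is an $(a,b)$-ReLU with $\vert a\vert=\vert b\vert$, suppose also that $\Vert h_{l-1,i}(\theta_t)\Vert\geq c$ for all $i$ and $t\leq T$ w.o.p. Then $F(\theta_t)$ and $K(\theta_t)$ have limits for all $t\leq T$. For $k<l$, the vectors $z_{k,i},h_{k,i},p_{k,i},\delta_{k,i}$ at $\theta_t$ are regular whenever the array $u$ in \eqref{eq:backward} has a limit.
\end{proposition}
\begin{proof}
We first show that for an $(a,b)$-ReLU, any $t\leq T$ and any $\epsilon>0$, there is $\zeta>0$ such that
\begin{equation}\label{eq:kink}
\text{fewer than $\epsilon m$ coordinates of $m^{1/2}z_{k,i}(\theta_t)$ lie in $[-\zeta,\zeta]$ w.o.p.}
\end{equation}
Suppose that $\Vert h_{k-1,i}(\theta_t)\Vert\geq c'$ w.o.p.\ for some $c'>0$. Let $E$ be the set of parameters with $\Vert h_{k-1,i}\Vert\geq c'$ and at least $\epsilon m$ such coordinates. Conditioning on the earlier layers gives $\Prob(E)\leq2^{m_k}(\zeta/(\sigma c'))^{\epsilon m}$. For small enough $\zeta$, Proposition~\ref{prop:law} then gives \eqref{eq:kink}.

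It remains to check the supposition, which is trivial for $k=1$. If $\vert a\vert=\vert b\vert$, it follows from $\Vert h_{l-1,i}\Vert\leq C\Vert h_{k-1,i}\Vert$. Otherwise $\vert\phi(s)\vert\geq\left\vert\vert a\vert-\vert b\vert\right\vert\vert s\vert$, so \eqref{eq:kink} with $\epsilon=\frac12$ for one layer implies the supposition for the next.

We now use induction on $t$. The matrix $A_k$ at time $t$ is its initial value plus a fixed linear combination of the matrices $\delta_{k,i}\otimes h_{k-1,i}$ of earlier steps. By (R1) and (R3), the vectors $z_{k,i}$ and $h_{k,i}$ at time $t$ are regular, successively for $k=1,\dots,l-1$. So are the rows of $A_l$. The bias has a limit because the earlier residuals do, and hence $F(\theta_t)$ and $r_t$ have limits.

In the backward pass, $p_{k,i}$ is regular for the same reason once $\delta_{k+1,i}$ has been treated. We approximate $\delta_{k,i}$ by
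\[
\gamma_k^{-\frac12}\chi(m^{\frac12}z_{k,i})\odot\clip_{M/\sqrt m}(p_{k,i})
\]
with $\chi$ bounded and Lipschitz, which is regular by (R3). For an analytic activation, we take $\chi=\phi'$ and use (R2). For an $(a,b)$-ReLU, we let $\chi$ interpolate $\phi'$ linearly on $[-\zeta,\zeta]$. By \eqref{eq:kink}, this adds an error of at most $CM\sqrt\epsilon$. Choosing first $M$, then $\epsilon$ and then $\zeta$ shows that $\delta_{k,i}$ is regular. Taking $u=r_t$ completes the induction. Finally, $\langle u,K(\theta_t)u\rangle=\Vert J_t^*u\Vert^2$ has a limit for every fixed $u$ by (R1).
\end{proof}

\subsection{The Smallest Eigenvalue during Training}\label{eigenvalue}

In this subsection $\phi$ is an analytic activation. We first show that nearly dependent features are very unlikely under $\Prob$.

\begin{proposition}[Small ball estimate]\label{prop:smallball}~\\
Given $R$, for all large $m$, all $\epsilon\in(0,1)$ and $k\in[1:l-1]$ we have
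\[
\Prob(\theta\in B_R,\ \varsigma_k(\theta)\leq\epsilon)\leq(C\epsilon^c)^m.
\]
\end{proposition}
\begin{proof}
Let $u$ range over the unit sphere, and let $x$ be either the standard basis of $\R^n$ or the inputs of a dataset in our closed neighborhood of $\D$. By Proposition~\ref{prop:init}, $\psi_{u,x}$ is a nonzero analytic function. Near any triple $(u,x,w)$, some directional derivative in $w$ of some order is therefore bounded away from zero. Compactness, the sublevel set estimate and Fubini's theorem give, for every fixed $M$, an exponent $\beta>0$ with
\begin{equation}\label{eq:sublevel}
\mathrm{Leb}\{w\in\R^n:\Vert w\Vert\leq M,\ \vert\psi_{u,x}(w)\vert\leq\epsilon\}\leq C\epsilon^\beta.
\end{equation}

For $k=1$, let $w_j$ be the rows of $m^{1/2}A_1$ and let $x$ be the inputs. For $k\geq2$, let $w_j$ be the rows of $m^{1/2}[z_{k,1},\dots,z_{k,n}]$ and let $x$ be the standard basis. In both cases,
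\[
\Big\Vert\sum_iu_ih_{k,i}\Big\Vert^2=\frac1{m_k}\sum_j\psi_{u,x}(w_j)^2.
\]
Given the earlier layers, the $w_j$ are independent Gaussians. Their density is at most $C$ if $k=1$ and at most $C\varsigma_{k-1}^{-n}$ otherwise.

Suppose that $\theta\in B_R$ and $\varsigma_k\leq\epsilon$. Then $\sum_j\Vert w_j\Vert^2\leq Cm_k$, and some $u$ in a fixed $\epsilon$-net of the sphere has $\Vert\sum_iu_ih_{k,i}\Vert\leq C\epsilon$. By Markov's inequality, at least half of the rows satisfy both $\Vert w_j\Vert\leq C$ and $\vert\psi_{u,x}(w_j)\vert\leq C\epsilon$. If $k=1$ or $\varsigma_{k-1}\geq\epsilon^{\beta/(2n)}$, then \eqref{eq:sublevel} bounds the conditional probability of this by
\[
(3/\epsilon)^n2^{m_k}(C\epsilon^{\beta/2})^{m_k/2}\leq(C\epsilon^{\beta/8})^m\quad\text{for }m\geq8n/\beta.
\]
The event $\varsigma_{k-1}<\epsilon^{\beta/(2n)}$ is handled by induction on $k$.
\end{proof}

We want to transfer this estimate to $\theta_T$ at a cost independent of $T$. A gradient step need not be injective, because large coordinates of the backward pass create large curvature. There are few such coordinates, so we record their contribution separately and take a union bound over all possible records.

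\begin{proposition}[The features stay independent]\label{prop:nondegenerate}~\\
Given $R,C_1,c_1>0$, there is $\varsigma_*>0$ such that for small $\eta$, every $T\in\N$ and all large $m$, the event
\[
\left\{\theta_t\in B_R\text{ and }\Vert r_t\Vert\leq C_1e^{-c_1\eta t}\text{ for all }t\leq T,\text{ and }\varsigma_{l-1}(\theta_T)\leq\varsigma_*\right\}
\]
has probability at most $e^{-m}$. The constant $\varsigma_*$ does not depend on $\eta$ or $T$.
\end{proposition}
\begin{proof}
Constants may depend on $C_1$ and $c_1$. Write $\epsilon=\varsigma_*\in(0,1)$, to be chosen at the end, and assume $m\geq T/\eta$. Let $\rho_t=e^{-c_1\eta t/2}$, so that $\eta\sum_t\rho_t\leq C$. Let $M_t=\mu\rho_t/(\eta\sqrt m)$ for a small constant $\mu$.

\emph{Steps with a fixed record.} A \emph{record} for time $t$ is a tuple $\omega=(u,(\omega_{k,i}))$ with $u\in\Out$, $\omega_{k,i}\in\R^{m_k}$ for $k<l$, and $\Vert\omega\Vert\leq C\rho_t^2$. Let $g_{t,\omega}(\theta)$ be $\eta$ times the expression for $J(\theta)^*u$, computed with the modified backward pass
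\[
\delta_{l,i}=u_i,\qquad\delta_{k,i}=\phi_k'(z_{k,i})\odot\clip_{M_t}(A_{k+1}^*\delta_{k+1,i})+\omega_{k,i}.
\]
On $B_{R+1}$ we have $\Vert\delta_{k,i}\Vert\leq C\rho_t^2$, and $g_{t,\omega}$ is $C\eta$-Lipschitz in $\omega$.

Differentiating $\delta_{k,i}$ in $\theta$ produces three terms. The first is $\partial z_{k,i}$ multiplied by the diagonal matrix of $\phi_k''(z_{k,i})\odot\clip_{M_t}(A_{k+1}^*\delta_{k+1,i})$. Since $\vert\phi_k''\vert\leq C\sqrt m$, it has operator norm at most $C\sqrt mM_t$ and Frobenius norm at most $C\sqrt m\rho_t^2$. The second comes from $A_{k+1}$, and has operator norm at most $C\rho_t^2$ and rank at most $m_k$. The third is a bounded operator applied to $\partial\delta_{k+1,i}$. By induction over the layers,
\[
\Vert\partial g_{t,\omega}\Vert\leq C(\mu\rho_t+\eta\rho_t^2)\leq\tfrac12\rho_t,
\qquad
\Vert\partial g_{t,\omega}\Vert_F\leq C\eta\rho_t^2\sqrt m
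\]
for small $\mu$ and $\eta$. The rank of $\partial g_{t,\omega}$ is at most $Cm$, so its nuclear norm is at most $C\eta\rho_t^2m$. Thus Proposition~\ref{prop:measure} applies on $B_{R+1}$ with $\beta=C\eta\rho_t^2$, and these values of $\beta$ have a bounded sum. For any fixed records $\hat\omega_0,\dots,\hat\omega_{T-1}$, the iteration $\hat\theta_0=\theta_0$, $\hat\theta_{t+1}=\hat\theta_t+g_{t,\hat\omega_t}(\hat\theta_t)$ therefore satisfies
\begin{equation}\label{eq:fixedrecord}
\Prob\left(\hat\theta_0,\dots,\hat\theta_T\in B_{R+1},\ \varsigma_{l-1}(\hat\theta_T)\leq C\epsilon\right)\leq(C\epsilon^c)^m
\end{equation}
by Proposition~\ref{prop:smallball}.

\emph{The true records.} On the event in the statement, the true step equals $g_{t,\omega_t}(\theta_t)$ for the record $\omega_t$ given by $u=r_t$ and
\[
\omega_{k,i}=\phi_k'(z_{k,i})\odot(p_{k,i}-\clip_{M_t}(p_{k,i})).
\]
Since $\Vert p_{k,i}\Vert\leq C\rho_t^2$, these vectors have at most $C\rho_t^4/M_t^2=f_tm$ nonzero coordinates in total, where $f_t=C\eta^2\rho_t^2$.

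For each possible support, fix an $\epsilon'\rho_t^2$-net of the records with that support. Let $\hat\omega_t$ be a net point closest to $\omega_t$. As long as $\hat\theta_t\in B_{R+1}$, we have
\[
\Vert\hat\theta_{t+1}-\theta_{t+1}\Vert\leq\left(1+\tfrac12\rho_t\right)\Vert\hat\theta_t-\theta_t\Vert+C\eta\epsilon'\rho_t^2.
\]
Since $\sum_t\rho_t\leq C/\eta$, the choice $\epsilon'=\epsilon e^{-C/\eta}$ ensures $\Vert\hat\theta_t-\theta_t\Vert\leq\epsilon$ for all $t\leq T$. So the event in \eqref{eq:fixedrecord} occurs for some sequence of net points.

\emph{Counting.} The logarithm of the number of sequences of supports is at most
\[
m\sum_tf_t\log(C/f_t)\leq Cm\sum_t\sqrt{f_t}\leq Cm.
\]
Given the supports, the records have total dimension at most $m\sum_tf_t+Tnm_l\leq C\eta m$. The number of sequences of net points is therefore at most
\[
e^{Cm}(C/\epsilon')^{C\eta m}\leq e^{Cm}\epsilon^{-C\eta m}.
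\]
By \eqref{eq:fixedrecord}, the event in the statement has probability at most $(C\epsilon^{c-C\eta})^m$. We take $\eta$ so small that $C\eta\leq c/2$ and choose $\epsilon$ with $C\epsilon^{c/2}\leq e^{-1}$.
\end{proof}

\subsection{Global Convergence}\label{global}

\begin{definition}[Rigid datasets]~\\
A \emph{symmetry} of a dataset is a pair $(\pi,Q)$ of a permutation of $[1:n]$ and an orthogonal map of $\R^{m_l}$ such that $\langle x_{\pi(i)},x_{\pi(j)}\rangle=\langle x_i,x_j\rangle$ and $y_{\pi(i)}=Qy_i$ for all $i,j$. An array $u\in\Out$ is \emph{equivariant} if $u_{\pi(i)}=Qu_i$ for every symmetry and every $i$. The dataset is \emph{rigid} if every equivariant array lies in $\R Y+U$.
\end{definition}

\begin{remark}[Examples]\label{rem:examples}~\\
Rigidity is unaffected by rescaling the labels. The following datasets are rigid.
\begin{enumerate}
\item \emph{Two classes.} The labels take two distinct real values, and $\langle x_i,x_j\rangle$ depends only on the classes of $i$ and $j$ and on whether $i=j$. Equivariant arrays are constant on each class, so with an output bias the dataset is rigid for any class sizes. No bias is needed if the labels are $\pm y$ and some symmetry exchanges the classes.
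\item \emph{Balanced classes.} There are $m_l$ classes of equal size with centered one-hot labels, and $\langle x_i,x_j\rangle$ depends only on whether the indices or their classes agree. Reflecting the all-ones direction and permuting the other classes shows that an equivariant $u_i$ is a multiple of $y_i$. By transitivity, the multiple does not depend on $i$.
\item \emph{Parities.} The inputs are all points of $\{-1,1\}^d\times\{1\}$, and the label is the product of a nonempty set of the first $d$ coordinates. Sign changes act transitively, with $Q=\pm1$.
\item \emph{Modular addition.} For a prime $p$, the inputs are all pairs $(e_i,e_j)\in\R^{2p}$ with $i,j\in\mathbb{Z}/p\mathbb{Z}$, and the label is the centered one-hot vector of $i+j$. The maps $(i,j)\mapsto(\lambda i+s,\lambda j+s')$ with $\lambda\neq0$ act transitively. Those fixing an input permute its wrong classes transitively, so the argument of the second example applies.
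\end{enumerate}
Suppose that each input is a class mean plus independent $\mathcal{N}(0,s^2I/m_0)$ noise, where $s>0$ may depend on the class. With two classes and a fixed Gram matrix of the means, the dataset converges in probability, as $m_0\to\infty$, to one of the first kind with linearly independent inputs. So parts (ii) and (iii) of Theorem~\ref{thm:main} apply to such samples in high dimension, although they have no exact symmetry.
\end{remark}

The next result is deterministic. It says that training succeeds as long as the outputs stay close to $\R Y+U$.

\begin{proposition}[Descent along the labels]\label{prop:ray}~\\
Suppose that $\D$ has no zero labels. There are $R,C_1,c_1>0$ such that for small $\eta$ and every $T\in\N$, there is $\zeta>0$ with the following property. Suppose that $\theta_0\in B_{R_0}$, $\varsigma_{l-1}(\theta_0)\geq2\varsigma_\circ$, $\Vert F(\theta_0)\Vert\leq\zeta$ and
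\[
\dist(F(\theta_t),\R Y+U)\leq\zeta\quad\text{for all }t<T.
\]
Then $\theta_t\in B_R$ and $\Vert r_t\Vert\leq C_1e^{-c_1\eta t}$ for all $t\leq T$. If there is no output bias, then also $\Vert h_{l-1,i}(\theta_t)\Vert\geq c_1$ for all $i$ and $t\leq T$.
\end{proposition}
\begin{proof}
Cut time into blocks, and let $\ell_j$ be the sum of the displacements $\Vert\theta_{t+S}-\theta_t\Vert$ of the first $j$ blocks. Choose $\ell_\circ\in(0,1]$ such that $\varsigma_{l-1}\geq\varsigma_\circ$ within distance $2\ell_\circ$ of $\theta_0$, and let $\kappa_\circ=\varsigma_\circ/\sqrt n$. We will find $c_2\in(0,\kappa_\circ]$ not depending on $R$, and then set
\[
\ell_*=\exp(4(\Vert Y\Vert+1)/c_2),\qquad R=R_0+\ell_*+1.
\]
Consider the blocks that start before $T$, up to but excluding the first one whose initial residual is smaller than $\sqrt\zeta$. We show by induction that the block starting at $t=jS$ is $c_2/(1+\ell_j)$-solvable and that $\ell_{j+1}\leq\ell_*$.

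If $\ell_j\leq\ell_\circ$, the block is $\kappa_\circ$-solvable by Proposition~\ref{prop:progress}(ii). If $\ell_j>\ell_\circ$, then the blocks of the first kind have total displacement above $\ell_\circ$, and no earlier block increased the residual. For small $\zeta$, Proposition~\ref{prop:progress}(i) gives $\Vert r_t\Vert\leq\Vert Y\Vert-\kappa_\circ\ell_\circ/8$. Write
\[
F(\theta_t)=\alpha Y+u+e,\qquad u\in U,\quad e\perp\R Y+U,\quad\Vert e\Vert\leq\zeta.
\]
The three terms of $r_t=(1-\alpha)Y-u-e$ are orthogonal. Hence $\Vert u\Vert\leq\Vert r_t\Vert$ and $\vert1-\alpha\vert\Vert Y\Vert\leq\Vert r_t\Vert$, so that
\begin{equation}\label{eq:alpha}
\alpha\geq\alpha_\circ=\frac{\kappa_\circ\ell_\circ}{8\Vert Y\Vert}.
\end{equation}
Let $\vartheta$ have $A_l$-component $\frac{1-\alpha}\alpha A_l$ and, if there is a bias, $v$-component $\frac{1-\alpha}\alpha v-\frac1\alpha u$. Its other components are zero. As $F$ is linear in $(A_l,v)$,
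\[
J_t\vartheta=\frac{1-\alpha}\alpha F(\theta_t)-\frac u\alpha=r_t+\frac e\alpha.
\]
For small $\zeta$, we have $\Vert e/\alpha\Vert\leq\frac16\sqrt\zeta\leq\frac16\Vert r_t\Vert$. Since $\Vert A_l\Vert_F$ and $\Vert v\Vert$ are at most $\sqrt{m_l}R_0+\ell_j$, we also have $\Vert\vartheta\Vert\leq(1+\ell_j)\Vert r_t\Vert/c_2$. Here $c_2$ depends only on $\alpha_\circ,\kappa_\circ,\Vert Y\Vert,m_l$ and $R_0$. Proposition~\ref{prop:progress}(ii) shows that the block is solvable as claimed.

In both cases, summing Proposition~\ref{prop:progress}(i) over the blocks so far gives
\[
\log(1+\ell_{j+1})\leq\sum_{j'\leq j}\frac{\ell_{j'+1}-\ell_{j'}}{1+\ell_{j'}}\leq\frac{4\Vert r_0\Vert}{c_2}\leq\log(\ell_*),
\]
which completes the induction.

Each of these blocks multiplies $\Vert r\Vert$ by at most $1-\frac18c_2^2(1+\ell_*)^{-2}\tau$. Together with \eqref{eq:within}, this gives the first two conclusions. In blocks of the first kind, $\Vert h_{l-1,i}\Vert\geq\varsigma_\circ$. In the others, if there is no bias, \eqref{eq:alpha} and \eqref{eq:within} give $R\Vert h_{l-1,i}\Vert\geq\Vert F_i\Vert\geq\frac12\alpha_\circ\Vert y_i\Vert$.

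Finally, suppose that a block starts with residual smaller than $\sqrt\zeta$. A step from $B_R$ at most doubles the residual. Until time $T$, both the residual and the further displacement are therefore at most $C2^T\sqrt\zeta$. All conclusions persist if $\zeta$ is small enough.
\end{proof}

\begin{theorem}[Global convergence in the rich regime]\label{thm:main}~\\
Consider the MLP of \S~\ref{mlp} and a rigid dataset $\D$ with no parallel inputs and no zero labels. There are $\eta_0,c,C>0$ such that the following hold for every $\eta\in(0,\eta_0]$.
\begin{enumerate}
\item[(i)] When training on $\D$, the loss $\Ell(\theta_t)$ and the NTK matrix $K(\theta_t)$ have limits $\limiting{\Ell}_t$ and $\limiting{K}_t$ for every $t\in\N$, and $\limiting{\Ell}_t\leq Ce^{-c\eta t}$.
\item[(ii)] Suppose that $\phi$ is an analytic activation, or else that $m_l=1$, the inputs are linearly independent and there is no output bias. Then there are a neighborhood of $\D$ and constants $c',m_*>0$, possibly depending on $\eta$, with the following property. For every dataset in this neighborhood and every $m\geq m_*$, with probability at least $1-e^{-c'm}$ we have
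\[
\Ell(\theta_t)\leq Ce^{-c\eta t}\quad\text{for all }t\in\N,
\]
and $\theta_t$ converges to a global minimizer.
\item[(iii)] If $\phi$ is an analytic activation, then on the same event $\lambda_{\min}(K(\theta_t))\geq c$ for all $t\in\N$. For every dataset in the neighborhood, the limits $\limiting{K}_t$ exist, and for every $\epsilon>0$,
\[
\sup_{t\in\N}\Vert K(\theta_t)-\limiting{K}_t\Vert\leq\epsilon\quad\text{w.o.p.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $R,C_1,c_1$ from Proposition~\ref{prop:ray}.

(i) We show by induction on $T$ that for every sequence $\D_m\to\D$, the output $F(\theta_T)$ has a limit in $\R Y+U$, where $Y$ denotes the labels of $\D$. Suppose this is known for all earlier times. Together with Proposition~\ref{prop:init}, it shows that the hypotheses of Proposition~\ref{prop:ray} hold w.o.p., and hence so do its conclusions up to time $T$. By Proposition~\ref{prop:concentration}, $F(\theta_T)$ and $K(\theta_T)$ have limits. Interleaving two sequences of datasets shows that these limits do not depend on the sequence, so we may take $\D_m=\D$.

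Let $(\pi,Q)$ be a symmetry, and let $P$ be an orthogonal map with $Px_i=x_{\pi(i)}$. The map
\[
\Psi(A_1,A_2,\dots,A_{l-1},A_l,v)=(A_1P^*,A_2,\dots,A_{l-1},QA_l,Qv)
\]
is a linear isometry and preserves $\Prob$. The hidden vectors of the input $x_{\pi(i)}$ at $\Psi\theta$ are those of $x_i$ at $\theta$, and $F_{\pi(i)}(\Psi\theta)=QF_i(\theta)$. By \eqref{eq:backward}, $\Psi$ commutes with a step of gradient descent. So $F_{\pi(i)}(\theta_T)$ and $QF_i(\theta_T)$ have the same law, and the deterministic limit of $F(\theta_T)$ is equivariant. By rigidity it lies in $\R Y+U$, which completes the induction. We have shown that for every $T$ and every sequence $\D_m\to\D$,
\begin{equation}\label{eq:finite}
\theta_t\in B_R\quad\text{and}\quad\Vert r_t\Vert\leq C_1e^{-c_1\eta t}\quad\text{for all }t\leq T\text{ w.o.p.}
\end{equation}
This proves (i).

(ii) We claim that there are $\kappa_1>0$ and $d_1\in(0,1]$, independent of $\eta$ and $T$, such that for each $T$ the following holds w.o.p. Every block that starts within distance $d_1$ of $\theta_T$, with $\Vert F_i\Vert\geq\frac12\Vert y_i\Vert$ for all $i$, is $\kappa_1$-solvable.

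For an analytic activation, \eqref{eq:finite} and Proposition~\ref{prop:nondegenerate} give $\varsigma_{l-1}(\theta_t)>\varsigma_*$ for all $t\leq T$ w.o.p. Choose $d_1$ such that $\varsigma_{l-1}\geq\frac12\varsigma_*$ within distance $2d_1$ of $\theta_T$, and apply Proposition~\ref{prop:progress}(ii).

In the other case, take $d_1=1$ and start the backward pass from $\delta_{l,i}=1$. A perturbation $W$ of $A_1$ has image $(\langle\delta_{1,i},Wx_i\rangle)_i$ under $J$. Since $\phi'(s)s=\phi(s)$, we have $\langle\delta_{1,i},z_{1,i}\rangle=F_i$ at every parameter. For a block starting at time $t$, linear independence lets us define $W$ by
\[
Wx_i=\frac{r_{t,i}}{F_i(\theta_t)}z_{1,i}(\theta_t),\qquad\text{so that}\quad\Vert W\Vert_F\leq C\Vert r_t\Vert.
\]
By \eqref{eq:within}, $\langle\delta_{1,i}(\theta_{t+s}),z_{1,i}(\theta_t)\rangle=F_i(\theta_{t+s})+O(\tau)=F_i(\theta_t)+O(\tau)$. Hence $\Vert J_{t+s}W-r_t\Vert\leq C\tau\Vert r_t\Vert$ throughout the block, which proves the claim.

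All the constants so far are independent of $\eta$, and we now fix $\eta_0$ small enough for them. Given $\eta\leq\eta_0$, choose $T$ with
\[
C_1e^{-c_1\eta T}<\min\left\{\frac{\kappa_1d_1}4,\ \frac{\min_i\Vert y_i\Vert}{2\sqrt n}\right\},
\]
and cut the time after $T$ into blocks. By induction and Proposition~\ref{prop:progress}(i), the residual at the start of each block is at most $\Vert r_T\Vert$, and the displacements sum to at most $4\Vert r_T\Vert/\kappa_1<d_1$. So all these blocks are $\kappa_1$-solvable, and each multiplies $\Vert r\Vert$ by at most $1-\frac18\kappa_1^2\tau$. With \eqref{eq:within} and \eqref{eq:finite}, this shows that w.o.p.\ the iterates stay in $B_{R+2}$ and satisfy $\Ell(\theta_t)\leq Ce^{-c\eta t}$ for all $t$. The step lengths are then summable, so the iterates converge to a parameter with zero loss.

This holds for every sequence $\D_m\to\D$. Suppose that no neighborhood, $c'$ and $m_*$ as in (ii) existed. Then there would be increasing widths $m^{(j)}$ and datasets within distance $1/j$ of $\D$ whose failure probabilities exceed $e^{-m^{(j)}/j}$. This contradicts what we have just proved.

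(iii) We may include in the event of (ii) that $\varsigma_{l-1}(\theta_t)\geq\frac12\varsigma_*$ for all $t$, which bounds the smallest eigenvalue. Now fix a dataset in the neighborhood. Proposition~\ref{prop:concentration} applies to it at all times and gives the limits $\limiting{K}_t$.

Say that a family $\xi(t)$ \emph{settles} if for every $\epsilon>0$ there is $T$ with $\sup_{t\geq T}\Vert\xi(t)-\xi(T)\Vert\leq\epsilon$ w.o.p. By (ii), the parameter settles, and so do all $z_{k,i}$ and $h_{k,i}$. Fix $u$ in \eqref{eq:backward}. If $\delta_{k+1,i}$ settles, then so does $p_{k,i}$. Given $\epsilon$, apply (R2) to $p_{k,i}$ at one sufficiently late time $T_1$. We obtain $M$ such that w.o.p., for all $t\geq T\geq T_1$,
\[
\Vert\delta_{k,i}(\theta_t)-\delta_{k,i}(\theta_T)\Vert\leq C\epsilon+CM\Vert z_{k,i}(\theta_t)-z_{k,i}(\theta_T)\Vert.
\]
So $\delta_{k,i}$ settles. By downward induction, all backward vectors settle, and hence so does $K(\theta_t)$.

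If $\sup_{t\geq T}\Vert K(\theta_t)-K(\theta_T)\Vert\leq\epsilon$ w.o.p., then also $\Vert\limiting{K}_t-\limiting{K}_T\Vert\leq\epsilon$ for all $t\geq T$. Concentration at the finitely many times $t\leq T$ now gives (iii) with $3\epsilon$ in place of $\epsilon$.
\end{proof}

\begin{remark}[The NTK moves arbitrarily far]\label{rem:moves}~\\
Consider an $(a,b)$-ReLU with $m_l=1$ and no bias, and let $\delta_{l,i}=1$. Then $F_i=\langle\delta_{k,i},z_{k,i}\rangle$ for every $k<l$. On the coordinates where $\delta_{k,i}$ is nonzero we have $\vert z_{k,i}\vert\leq C_0\vert h_{k,i}\vert$, so $\vert F_i\vert\leq C_0\Vert\delta_{k,i}\Vert\Vert h_{k,i}\Vert$. Here $C_0$ depends only on the architecture. The inequality of arithmetic and geometric means gives
\[
nK(\theta)_{i,i}=\sum_{k=1}^l\Vert\delta_{k,i}\Vert^2\Vert h_{k-1,i}\Vert^2\geq l\Vert x_i\Vert^{\frac2l}\left(\vert F_i\vert/C_0\right)^{2-\frac2l}.
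\]
The initial NTK does not depend on the labels. For large labels, the trained NTK therefore exceeds it by an arbitrarily large factor, even in the infinitely wide limit.
\end{remark}

\section{Limitations and Future Directions}\label{limitations}

We have not proved global convergence for arbitrary datasets. Rigidity is used only to keep the outputs near $\R Y+U$, while the results of \S~\ref{descent}--\ref{eigenvalue} need no symmetry. The main open problem is to find another reason for the residual to decay. For $(a,b)$-ReLUs outside the setting of Theorem~\ref{thm:main}(ii), we obtain convergence of the infinitely wide limit, and hence any prescribed accuracy at large finite width, but not convergence to zero at fixed width. The ReLU with an output bias is not covered.

Our constants are independent of the width but far from practical. The error in \eqref{eq:descent} decays only logarithmically in the step size, and we have no useful estimate of the neighborhood or of the required width. Quantitative versions would show how the depth and the width pattern affect training, as the bounds of \citet{Terjek2025} do at initialization. Finally, minibatches and random train--test splits break the symmetry of the data. Stochastic gradient descent and generalization therefore require further ideas.

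\end{document}
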